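# Bayes-Optimal Generalisation at Exponential Capacity in Untrained Hetero-Associative Networks on the Hidden Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential associative memories recall stored associations well and route unseen cues poorly. Agliari, Barra, Ladiana and Lepre asked whether the energy can be modified to repair this without sampling the data densely. We show that it can for their Hidden Manifold Model, which has a Gaussian latent, random sign features, and a latent dimension proportional to the number $n$ of cue neurons. The cue is clamped and corrupted at a known level, possibly zero. To one sharp exponential term we add a signed combination of soft, normalised ones, each of which sees the cue through extra noise. Nothing is fitted to the data. For every $\varepsilon>0$, every association rule independent of the features, and every load $n^{C(\varepsilon)}\le P\le e^{n(\mathcal I-\varepsilon)}$, this network recalls a typical stored association exactly. On an unseen cue, each target neuron has an error probability within $\varepsilon$ of that of an oracle who knows the generator. The rate $\mathcal I$ is explicit. Neither end of the window can be removed by any other device: above rate $\mathcal I$, stored cues are answered no better than unseen ones, and no fixed power of $n$ suffices for all rules and all $\varepsilon$. The proof combines a replica computation that is exact order by order with a quasi-analyticity theorem for the resulting series.

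## 1. Introduction

Steep interactions make associative memories large. Polynomial energies improve on Hopfield's pairwise model [1,2], and exponential ones hold exponentially many patterns and lead to the attention mechanism [3–5]. Agliari, Barra, Ladiana and Lepre [6] carried this programme over to hetero-association, in which several cue layers drive a distinct target layer.

Their theory assumes independent layers. Their experiments include the Hidden Manifold Model [7], where all layers are views of one latent vector. On these data they find excellent memorisation and weak generalisation. They close by asking for a theory of the correlated case, and for a modification of the network that generalises without dense sampling.

**The gap: recall and prediction want opposite loads.** Random-energy analyses suggest a real obstruction [5,8–10]. A softmax over stored patterns, at the temperature matched to the noise in the cue, condenses on a few patterns at low load and approximates the posterior mean at high load. Prediction therefore becomes optimal where recall is lost. A softer exponent avoids condensation, but it averages over the wrong distribution.

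Generalisation has been found in related settings: for random-feature Hopfield networks by replicas [11], and for noisy copies of archetypes in an exponential network by a signal-to-noise analysis [12]. In the latter, the window of generalisation closes before the load becomes exponential. We know of no earlier proof that an untrained memory attains the Bayes error on the hidden manifold below its capacity.

**This paper.** We use the obstruction as a tool. If the cue is corrupted further, the memory becomes overloaded, and it then predicts optimally *for the degraded cue*. We show that a fixed linear combination of such predictions recovers the optimal prediction for the original cue. The degradation can be taken so strong that polynomially many patterns overload the memory. A separate sharp term takes care of recall up to the information-theoretic limit (Theorem 1). Both ends of the resulting range of loads are necessary (Theorem 2).

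Several ingredients have precedents. Adding noise and extrapolating it away is the simulation–extrapolation method of Cook and Stefanski [13]. Extrapolated neighbour averages appear in fixed dimension in [14], and recovering a Gibbs quantity from its high-temperature series underlies Barvinok's method [15]. Spiked kernels that interpolate without spoiling prediction appear in [16]. Our recall bounds are threshold decoding and soft covering [17], and the Bayes benchmark is due to Barbier et al. [18].

The main new step is to prove that the extrapolation succeeds in this high-dimensional model, at every aspect ratio and with coefficients independent of the rule. A convergent high-temperature series is not available, because the relevant Gaussian integrals involve functions with poles. We show that the series nevertheless determines the predictor.

**Outline and notation.** Sections 2 and 3 define the model and state the theorems. Section 4 treats storage, Section 5 generalisation and Section 6 the converse. The Bayes benchmark and the central Proposition 5 are proved in the appendices. Throughout, $Z$ is a standard Gaussian, $\varphi$ is its density, $\hat z=z/|z|$, and
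$$S(x)=\operatorname{erf}(x/\sqrt2),\qquad I_R(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).$$

## 2. The model

**The data.** There are $L\ge2$ layers of $N$ neurons. We concatenate the $L-1$ cue layers into $n=(L-1)N$ neurons. Let $F\in\mathbb R^{n\times D}$ and $z^0,z^1,\dots,z^P\in\mathbb R^D$ have independent standard Gaussian entries, and put $\xi(z)=\operatorname{sign}(Fz)$. The stored pairs are
$$\xi^\mu=\xi(z^\mu),\qquad \eta^\mu=\Psi(z^\mu),\qquad \mu=1,\dots,P.$$
The *rule* $\Psi:\mathbb R^D\to\{\pm1\}^N$ is any Borel map that does not depend on $F$ or on the sampled latents. This covers both the prototype targets and the symmetric targets of [6].

We fix $0<\kappa_0\le\kappa_1<\infty$ and assume $\kappa:=n/D\in[\kappa_0,\kappa_1]$. Every $o(1)$ refers to $n\to\infty$ and is uniform in $D$ and in the rule.

**Cues.** Fix $r\in(0,1]$. A cue $\sigma$ is obtained from $\xi(z)$ by multiplying its entries by independent signs of mean $r$. It is *stored* if $z=z^\mu$ for a uniformly random $\mu\in\{1,\dots,P\}$, and *fresh* if $z=z^0$. We write $p_r(\sigma|F)$ for its law given $F$.

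**The benchmarks.** For a fresh cue, an oracle who knows $F$ and $\Psi$ has field and error probability
$$h_j^*=\mathbb E[\Psi_j(z^0)\mid F,\sigma],\qquad e_j^*=\tfrac12\big(1-\mathbb E|h_j^*|\big).$$
Put $x_q=\sqrt{q/(1-q)}\,Z$. For $0<s\le1$, define $q_s$ by
$$q=\kappa\,\mathbb E J_s(x_q),\qquad J_s(x)=\frac{4s^2\varphi(x)^2}{1-s^2S(x)^2},\tag{1}$$
and set
$$\mathcal I=I_R(r)-\mathbb E\,I_R\big(rS(x_{q_r})\big)-\frac{q_r+\log(1-q_r)}{2\kappa}>0 .\tag{2}$$
This is the limiting mutual information per neuron between a pattern and its cue, given $F$.

## 3. Local field and the optimal window

The network has $H$ *heads*. Head $\ell$ has a level $s_\ell\in[0,r)$ and a real coefficient $c_\ell$. It also has a mask $\chi^\ell$ of $n$ independent signs of mean $s_\ell/r$, drawn once and independently of everything else. Define the overlaps and the softmax weights
$$m_\mu=\frac1n\sum_i\xi_i^\mu\sigma_i,\qquad m_\mu^\ell=\frac1n\sum_i\chi_i^\ell\xi_i^\mu\sigma_i,\qquad A_\mu^\ell=\frac{e^{n\lambda_\ell m_\mu^\ell}}{\sum_\nu e^{n\lambda_\ell m_\nu^\ell}},$$
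where $\lambda_\ell=\tanh^{-1}s_\ell$. With the cue clamped, the target layer $\sigma^L$ has energy
$$\mathcal H(\sigma^L|\sigma)=-\sum_{\mu=1}^PW_\mu\;\eta^\mu\!\cdot\sigma^L,\qquad W_\mu=e^{\beta n(m_\mu-\theta)}+\sum_{\ell=1}^Hc_\ell A_\mu^\ell .\tag{3}$$
We call the two parts of $W_\mu$ *sharp* and *soft*. The local field is $h_j=\sum_\mu W_\mu\eta_j^\mu$. One zero-temperature sweep reaches $\sigma_j^L=\operatorname{sign}h_j$ from any initial state.

**Theorem 1 (recall and optimal generalisation).** *Fix $r,\kappa_0,\kappa_1$ and $\varepsilon>0$. There are constants $C,\beta,\theta$ and, for each large $n$, a list $(s_\ell,c_\ell)$ of at most $n^C$ heads, all independent of $D,F,\Psi$ and $P$, such that the following holds for every rule and every load*
$$n^C\le P\le e^{n(\mathcal I-\varepsilon)}.$$

*(i) On a stored cue, one sweep returns the stored target exactly, with probability $1-o(1)$.*

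*(ii) On a fresh cue, every target neuron satisfies $\mathbb E\min(1,|h_j-h_j^*|)\le\varepsilon$, and hence*
$$\mathbb P\big(\operatorname{sign}h_j\ne\Psi_j(z^0)\big)\le e_j^*+\varepsilon .$$

*If the condition $P\ge n^C$ is replaced by $P\ge e^{\varepsilon n}$, the list of heads can be taken finite and independent of $n$.*

**Theorem 2 (both ends are necessary).** *Consider any procedure that sees the stored pairs and the cue, and even $F$ and the stored latents.*

*(i) For every $C$ there is $\varepsilon_C>0$, independent of the procedure, with the following property. If $P\le n^C$ and $n$ is large, then for some rule the error probability on neuron $j$ for a fresh cue is at least $e_j^*+\varepsilon_C$.*

*(ii) If $\varepsilon>0$ and $P\ge e^{n(\mathcal I+\varepsilon)}$, then for every rule the error probability on neuron $j$ for a stored cue is at least $e_j^*-o(1)$. For $\Psi_j(z)=\operatorname{sign}z_1$, the error $e_j^*$ is bounded away from zero.*

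Letting $\varepsilon$ tend to zero slowly in Theorem 1 gives exact recall together with vanishing excess error whenever $P$ is superpolynomial and its rate stays bounded away from $\mathcal I$ from below. By Theorem 2, no device that must serve every rule has a wider window, apart from the boundary rate itself.

## 4. Storage capacity

The following consequence of [18] is derived in Appendix A.

**Lemma 3.** *Equation (1) has a unique root $q_s\in(0,1)$, which is continuous in $(s,\kappa)$ and increasing in $s$. For a fresh cue, and for $z$ drawn from the posterior given $(F,\sigma)$,*
$$\tfrac1n\log\big(2^np_r(\sigma|F)\big)-\big(I_R(r)-\mathcal I\big)\to0,\qquad |\hat z\cdot\hat z^0|-q_r\to0$$
*in probability.*

Since $I_R(r)=\sup_{\beta>0}(\beta r-\log\cosh\beta)$, we can choose
$$\beta r-\log\cosh\beta\ge I_R(r)-\varepsilon/4,\qquad \theta=r-\varepsilon/(4\beta).$$
For a latent $z$ independent of the cue,
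$$\mathbb E_z\,e^{\beta\xi(z)\cdot\sigma}=(2\cosh\beta)^n\,p_{\tanh\beta}(\sigma|F).$$
The ratio $p_{\tanh\beta}(\sigma|F)/p_r(\sigma|F)$ has mean at most one. Markov's inequality and Lemma 3 therefore give, with probability $1-o(1)$,
$$\mathbb E_z\,e^{\beta(\xi(z)\cdot\sigma-n\theta)}\le e^{-n(\mathcal I-\varepsilon/2+o(1))}.$$
Suppose $P\le e^{n(\mathcal I-\varepsilon)}$. A second use of Markov's inequality shows that, with probability $1-o(1)$,
$${\sum_\mu}'\,e^{\beta n(m_\mu-\theta)}\le e^{-\varepsilon n/4},\tag{4}$$
where the prime omits the source of the cue if it is stored.

The source of a stored cue has $m_\mu=r+o(1)$ in probability, so its sharp weight exceeds $e^{\varepsilon n/8}$. The soft field is at most $\sum_\ell|c_\ell|$ in absolute value, and this will be at most $n^C$. This proves Theorem 1(i). On a fresh cue, (4) shows that the sharp part is negligible.

## 5. Generalisation

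Fix a target neuron. Write $g=\Psi_j$, $y=g(z^0)$ and $h^*=h_j^*$, and let $h^{\rm soft}$ be the soft part of its field. The excess error probability is
$$\mathbb E\big[|h^*|\,\mathbf 1\{\operatorname{sign}h_j\ne\operatorname{sign}h^*\}\big]\le\mathbb E\min(1,|h_j-h^*|).$$
By (4), it suffices to achieve $\|h^{\rm soft}-h^*\|_2\le\varepsilon/2$.

### 5.1 Overloaded heads

For $\tau\in\{\pm1\}^n$, define
$$\mathcal Z_s(\tau)=\mathbb E_z\prod_i\big(1+s\tau_i\xi_i(z)\big),\qquad f_s(\tau)=\frac{\mathbb E_z\big[g(z)\prod_i(1+s\tau_i\xi_i(z))\big]}{\mathcal Z_s(\tau)},$$
$$G_s=\sum_\tau f_s(\tau)\prod_i\frac{1+(s/r)\sigma_i\tau_i}{2}.$$
Here $f_s$ is the oracle field for a cue of level $s$, and $G_s$ is its average over the mask. In particular $h^*=f_r(\sigma)$.

**Lemma 4.** *Given levels $s_i$ and reals $b_i$, use for each $i$ a group of $M$ heads of level $s_i$ and coefficient $b_i/M$. Then*
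$$\Big\|h^{\rm soft}-\sum_ib_iG_{s_i}\Big\|_2\le\sum_i|b_i|\Big(2e^{2n\tanh^{-1}s_i}P^{-1/2}+M^{-1/2}\Big).$$

*Proof.* Consider one head, and condition on $F$ and its masked cue $\tau$. Its output minus $f_s(\tau)$ equals $\sum_\mu w_\mu(\eta_j^\mu-f_s(\tau))/\sum_\mu w_\mu$, with $e^{-n\lambda}\le w_\mu\le e^{n\lambda}$. The terms of the numerator are independent and centred, which gives the first term. Averaging over $M$ independent masks gives the second. ∎

For complex $|s|\le r/(4n)$, the product in $\mathcal Z_s$ is within $e^{1/4}-1$ of one, and so $|G_s|\le3$. Therefore
$$G_s=\sum_{j\ge0}G^{(j)}s^j,\qquad |G^{(j)}|\le3(4n/r)^j.\tag{5}$$
The first term that depends on the cue is $G^{(2)}=r^{-1}\sum_i\mathbb E_z[g\,\xi_i]\,\sigma_i$, the field of the pairwise Hebbian memory.

### 5.2 The rule enters through one kernel

The cues are unchanged if we rescale a latent, or rotate all latents together with the rows of $F$. In every second moment we may therefore average $g$ over the radius and then apply a random rotation. A product $g(z)g(z')$ is thereby replaced with $\Gamma_D(\hat z\cdot\hat z')$.

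Let $\gamma_d$ be the squared norm of the degree-$d$ spherical-harmonic part of the radial average of $g$. Thus $\gamma_d\ge0$ and $\sum_d\gamma_d\le1$. The Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials give
$$\Gamma_D(x)=\mathbb E\,\Gamma\big(x+i\sqrt{1-x^2}\,U\big),\qquad \Gamma(x)=\sum_d\gamma_dx^d,\tag{6}$$
where $U$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^{D-1}$.

The function $\Gamma$ depends on $g$ and $D$, but it is always bounded by one on the unit disc. Hence $\Gamma_D-\Gamma\to0$ uniformly on compact subsets of $(-1,1)$. Since $\mathbb E(h^*)^2=\mathbb E[g(z^0)g(z)]$ for a posterior sample $z$, Lemma 3 gives
$$\mathbb E(h^*)^2\le\Gamma(q_r)+o(1).\tag{7}$$

### 5.3 The series determines the predictor

**Proposition 5.** *There are a real Hilbert space $\mathsf X$ and, for each $\kappa$, a curve $V(s)\in\mathbb R\oplus\mathsf X$, $0<s<r$, independent of the rule. Its first coordinate is $q_s$, and $\|V(s)\|^2\le q_s$. Put $Y(s)=\bigoplus_{d\ge0}V(s)^{\otimes d}$, and take all norms as suprema over $\kappa\in[\kappa_0,\kappa_1]$.*

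*(a) $Y$ is real-analytic on $(0,r)$ and has an asymptotic expansion $\sum_jY_js^j$ as $s\downarrow0$.*

*(b) Every $Y(s)$ lies in the closed linear span of the $Y_j$. The same holds for the pair $(Y,\tilde Y)$ of curves belonging to two values of $r$, on their common interval.*

*(c) Let $\Lambda$ multiply the $d$-th summand by $\gamma_d$, and let $\mathbf e=\bigoplus_d\gamma_d(1,0)^{\otimes d}$. For all $j,l$,*
$$\mathbb E[G^{(j)}G^{(l)}]=\langle Y_j,\Lambda Y_l\rangle+o(1),\qquad \mathbb E[yG^{(j)}]=\langle\mathbf e,Y_j\rangle+o(1).$$

Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C.

Define $\mathcal E(Y)=\langle Y,\Lambda Y\rangle-2\langle\mathbf e,Y\rangle+\Gamma(q_r)$. By (c) and (7), every fixed finite combination satisfies
$$\Big\|\sum_ja_jG^{(j)}-h^*\Big\|_2^2\le\mathcal E\Big(\sum_ja_jY_j\Big)+o(1).\tag{8}$$
On the curve itself,
$$\mathcal E(Y(s))=\Gamma(\|V(s)\|^2)-2\Gamma(q_s)+\Gamma(q_r)\le\Gamma(q_r)-\Gamma(q_s)\le\frac{q_r-q_s}{1-q_r}.\tag{9}$$
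This tends to zero as $s\uparrow r$, uniformly in $\kappa$. Moreover, $\mathcal E$ is Lipschitz on bounded sets, uniformly in the rule.

### 5.4 Proof of Theorem 1(ii)

**Polynomial load.** Choose $s$ close to $r$. Then use (b) to choose $a_0,\dots,a_k$ with $\sum_ja_jY_j$ close to $Y(s)$. By (8) and (9), we can arrange that $\|\sum_ja_jG^{(j)}-h^*\|_2\le\varepsilon/4$ for large $n$.

Put $t=n^{-k-2}$ and $s_i=it$ for $0\le i\le k$. Solve the Vandermonde system $\sum_ib_is_i^j=a_j$, $0\le j\le k$, which gives $b_i=O(t^{-k})$. By (5),
$$\Big|\sum_ib_iG_{s_i}-\sum_ja_jG^{(j)}\Big|=O\big(t^{-k}(nt)^{k+1}\big)=O(1/n).$$
Lemma 4, with $M=n^{2k(k+2)+1}$ and $P\ge M$, adds an error $o(1)$. We may take $C=2k(k+2)+2$.

**Boundedly many heads.** We first extend (8) to fixed positive levels. Fix $s\in(0,r)$. The masked cue $\tau$ is a cue of level $s$, so all of the above applies to it. Mark the corresponding objects with a tilde. Two masks compose to one, and hence
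$$\mathbb E[\tilde G^{(j)}\mid F,\sigma]=G^{(j)},\qquad \mathbb E[\tilde h^*\mid F,\sigma]=G_s .$$
Apply (b) to the pair $(Y,\tilde Y)$ at a level just below $s$. This gives coefficients for which $\sum_ja_jY_j$ is close to $Y(s)$ and, by (8) and (9), $\sum_ja_j\tilde G^{(j)}$ is close to $\tilde h^*$. By Jensen's inequality, $\sum_ja_jG^{(j)}$ is then close to $G_s$.

The accuracy is arbitrary, so (8) implies, for fixed $s_i$ and $b_i$,
$$\Big\|\sum_ib_iG_{s_i}-h^*\Big\|_2^2\le\mathcal E\Big(\sum_ib_iY(s_i)\Big)+o(1).$$
By (a), a linear functional that annihilates $Y(s)$ for all $s<\min(r,\tanh(\varepsilon/8))$ annihilates the whole curve. By the Hahn–Banach theorem and (9), finitely many such levels make the right side at most $(\varepsilon/4)^2$. Lemma 4, with $P\ge e^{\varepsilon n}$ and a large constant $M$, completes the proof. ∎

**Remark (why retrieval alone fails).** Take $g(z)=\operatorname{sign}z_1$, and any weights computed from the cues alone with $\sum_\mu|W_\mu|\le1$. Rotational averaging gives
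$$|\mathbb E[yh_j]|=\Big|\mathbb E\sum_\mu W_\mu\tfrac2\pi\arcsin(\hat z^0\!\cdot\hat z^\mu)\Big|\le\mathbb E\max_\mu|\hat z^0\!\cdot\hat z^\mu|\le\sqrt{2\log(2P)/D}.$$
Returning the target of the nearest stored cue is therefore asymptotically at chance at every subexponential load. The network (3) succeeds there even though all the stored latents are nearly orthogonal to $z^0$.

## 6. The window cannot be widened

*Proof of Theorem 2(i).* Fix an even $d>2C$ and a standard Gaussian tensor $T$ of order $d$. Give every target neuron the rule $g=\operatorname{sign}\mathcal G$, where $\mathcal G(z)=\langle T,\hat z^{\otimes d}\rangle$. By Lemma 3, the average of $\mathbb E(h^*)^2$ over $T$ is $\frac2\pi\arcsin(q_r^d)+o(1)$.

Fix $\delta>0$, and let $c(x)$ be $x/\delta$ clipped to $[-1,1]$. For any fixed function $\phi$ with $|\phi|\le1$,
$$\mathbb E_z[\phi g]\le\mathbb E_z\big[\phi\,c(\mathcal G)+1-|c(\mathcal G)|\big].$$
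As a function of $T$, the right side has mean at most $\delta$. Its squared Lipschitz constant is $O(\delta^{-2}D^{-d/2})$, because
$$\mathbb E_z\langle T,\hat z^{\otimes d}\rangle^2\le\|T\|^2\big(\mathbb E(\hat z\cdot\hat z')^{2d}\big)^{1/2}$$
for independent $z,z'$. By Gaussian concentration, it exceeds $2\delta$ with probability at most $\exp(-c_d\delta^4D^{d/2})$.

Condition on $F$, the stored latents and the procedure's own randomness. The targets then select one of at most $2^P$ predictors $\hat y(\sigma)$. Apply the bound to each function $\phi(z)=\mathbb E[\hat y(\sigma)\mid z^0=z]$. Since $P=o(D^{d/2})$, a union bound gives $\mathbb E[\hat yy]\le2\delta+o(1)$.

The excess error is $\frac12(\mathbb E|h^*|-\mathbb E[\hat yy])$. Its average over $T$ is therefore at least $\frac1\pi\arcsin(q_r^d)-\delta-o(1)$. Take $\delta$ small. ∎

*Proof of Theorem 2(ii).* Given $F$ and the stored latents, a stored cue and its target bit have the law
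$$\hat p(\sigma,y)=\frac1P\sum_\mu p(\sigma|\xi^\mu)\,\mathbf 1\{\eta_j^\mu=y\},$$
where $p(\sigma|\xi)$ is the corruption channel. Its mean given $F$ is the law of a fresh pair.

Discard the summands with $p(\sigma|\xi^\mu)>e^{n(\mathcal I+\varepsilon/2)}p_r(\sigma|F)$. By Lemma 3 and the law of large numbers, their expected total mass is $o(1)$. What remains has variance at most $e^{-\varepsilon n/2}p_r(\sigma|F)^2$ at each $(\sigma,y)$.

Summing the standard deviations shows that the two laws are $o(1)$ apart in expected total variation. Under the fresh law, no procedure has error below $e_j^*$. Finally, for $g=\operatorname{sign}z_1$, Lemma 3 gives $\mathbb E(h^*)^2\le\frac2\pi\arcsin q_r+o(1)$, which stays below one. ∎

## 7. Discussion

**Storage and generalisation do not compete.** On the hidden manifold, one untrained energy achieves both over the whole range of loads on which both are possible for every rule. Storing a new pair still means appending it to a list. The features and the rule are never estimated, and the latent dimension need only be known to within a constant factor. The correlation between layers lowers the recall rate from $I_R(r)$ to (2), and the same correlation is what the soft heads use to predict.

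**Limitations and outlook.** The theorems concern the energy (3) with a clamped cue, rather than the symmetric energy of [6]. Recall is proved for a typical stored pair under random corruption, and $r$ must be known. Optimality of prediction is per target neuron. The proof gives no explicit bound on $C(\varepsilon)$, and at polynomial load it relies on large cancelling coefficients, so we make no claim about small networks. The lower bound of Theorem 2(i) is a worst case over rules. For other latents or features, the Bayes overlap can jump as the noise decreases, and we leave open what the extrapolation converges to in that case.

## Appendix A. The Bayes benchmark

We prove Lemma 3. Let $\mathsf m=2\varphi/(1+S)$. Then $1+\mathsf m'(x)$ is the variance of $Z$ conditioned on $Z>-x$, so $\mathsf m'>-1$. For $x\ge0$,
$$(\log J_s)'(x)\le-2x+\frac{4S\varphi}{1-S^2}=-2x+\mathsf m(-x)-\mathsf m(x)\le0 .$$
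Thus the right side of (1) is non-increasing in $q$. It is positive at $q=0$, tends to zero as $q\to1$, and is continuous and increasing in $s$. The claims about $q_s$ follow.

Theorems 1 and 2 of [18], specialised to a Gaussian prior and a noisy sign channel, state the following. If $n/D\to\kappa$, then
$$\tfrac1D\mathbb E\log\big(2^np_r(\sigma|F)\big)\to\max_{0\le q<1}\mathcal F(q),\qquad \mathcal F(q)=\tfrac12\big[q+\log(1-q)\big]+\kappa\,\mathbb EI_R\big(rS(x_q)\big).$$
If the maximiser is unique, $|z\cdot z^0|/D$ converges to it in probability.

Itô's formula for the martingale $rS(B_q/\sqrt{1-q})$, with $B$ a Brownian motion, gives
$$\mathcal F'(q)=\frac{\kappa\,\mathbb EJ_r(x_q)-q}{2(1-q)}.$$
Hence $q_r$ is the unique maximiser.

For concentration, condition on $z^0$. By symmetry this does not change the law of $p_r(\sigma|F)$, and it makes the rows of $(F,\sigma)$ independent. Deleting a row changes $\log p_r$ by the log of the conditional probability of one observed bit, whose second moment is at most 2. The Efron–Stein inequality gives variance $O(n)$. Uniformity in $\kappa$ follows by passing to subsequences. ∎

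## Appendix B. The limit curve and its quasi-analyticity

### Construction

Fix $0<s<r$ and put $q=q_s$. Let $u,Z$ be independent standard Gaussians. In this appendix $\sigma$ is a single sign of conditional mean $r\operatorname{sign}u$, and $\tau$ is a sign of conditional mean $s\sigma/r$. Set
$$x=\frac{q\,u}{\sqrt{1-q}}+\sqrt q\,Z,\qquad \psi=\frac{2s\tau\varphi(x)}{1+s\tau S(x)},\qquad \bar\psi=\mathbb E_\tau\psi=\frac{2s^2\varphi(x)\,(\sigma/r-S(x))}{1-s^2S(x)^2}.\tag{10}$$
Then $x$ has the law of $x_q$, and $u$ given $x$ is $\mathcal N(\sqrt{1-q}\,x,\,1-q)$. It follows that $\mathbb E[\tau|x]=sS(x)$ and $\mathbb E[\psi^2|x]=J_s(x)$. By (1), and because $s<r$,
$$\kappa\,\mathbb E\bar\psi^2<\kappa\,\mathbb E\psi^2=q.\tag{11}$$

Let $\mathrm{he}_d$ be the orthonormal Hermite polynomials, and put
$$B_d(s)=\sqrt{\kappa/q}\;\mathbb E_Z[\bar\psi\,\mathrm{he}_d(Z)]\in\mathsf L:=L^2(u,\sigma).$$
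Take a separable infinite-dimensional Hilbert space $\mathsf X$ and a linear isometry $\mathcal U:\bigoplus_d\mathsf L\otimes\mathsf X^{\otimes d}\to\mathsf X$. On the unit ball define
$$\mathcal T_s(X)=\mathcal U\Big(\bigoplus_dB_d(s)\otimes X^{\otimes d}\Big).$$
Then $\langle\mathcal T_sX,\mathcal T_{s'}X'\rangle=\Phi_{s,s'}(\langle X,X'\rangle)$, where
$$\Phi_{s,s'}(\rho)=\sum_d\langle B_d(s),B_d(s')\rangle\rho^d=\frac{\kappa}{\sqrt{qq'}}\,\mathbb E[\bar\psi\,\bar\psi'].\tag{12}$$
Primes refer to level $s'$, with the same $(u,\sigma)$ and with $\operatorname{corr}(Z,Z')=\rho$.

The series $\Phi=\Phi_{s,s}$ has non-negative coefficients, and $\Phi(1)<1$ by (11). By Rouché's theorem it has exactly one fixed point $\rho_*$ in the unit disc. This point lies in $[0,1)$, and $\Phi'(\rho_*)<1$ by convexity.

The iterates $X_k=\mathcal T_s^k(0)$ satisfy $\langle X_k,X_l\rangle=\Phi^{\circ\min(k,l)}(0)$, so they converge to a fixed point $X(s)$. It is unique, because any two fixed points, equal or not, have inner product $\rho_*$. We define
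$$V(s)=\big(q,\ \sqrt{q(1-q)}\,X(s)\big).$$

Let $A$ be the derivative of $\mathcal T_s$ at $X=X(s)$. Differentiating the inner-product identity gives $\langle X,Aw\rangle=\Phi'(\rho_*)\langle X,w\rangle$ for all $w$, and $\|Aw\|^2=\Phi'(\rho_*)\|w\|^2$ for $w\perp X$. So $A$ contracts both the invariant subspace $X^\perp$ and the quotient by it. Hence $I-A$ is invertible.

### Holomorphic dependence

Rescale by $q=s^2v$ and $x=s\zeta$, so that $\zeta=tu+\sqrt v\,Z$ with $t=sv/\sqrt{1-s^2v}$. Put
$$\omega_s(\zeta)=(\omega^0,\omega^1,\omega^2)=\frac{2\varphi(s\zeta)}{1-s^2S(s\zeta)^2}\,\big(2\varphi(s\zeta),\,1,\,S(s\zeta)\big).$$
The equations for $(v,X)$ become
$$v=\kappa\,\mathbb E\,\omega^0(\zeta),\qquad X=s\sqrt{\kappa/v}\;\mathcal U\Big(\bigoplus_d\mathbb E_Z\big[(\sigma\omega^1/r-\omega^2)(\zeta)\,\mathrm{he}_d(Z)\big]\otimes X^{\otimes d}\Big).\tag{13}$$
At $s=0$ their solution is $v=2\kappa/\pi$, $X=0$.

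Along the real solutions, $v$ and $t$ are bounded. We may therefore fix $b>0$ with $b\zeta^2\le(u^2+Z^2)/16$. We now treat $\omega$ as a free variable in the Banach space of Borel functions with norm $\sup_{\zeta\in\mathbb R}|\omega(\zeta)|e^{-b\zeta^2}$.

We claim that the right sides of (13) are holomorphic in $(s,\kappa,\omega,v,X)$ near each real solution with $0\le s<r$. Write $\mathbb E_Z$ as an integral over real $\zeta$ against $\varphi(w)/\sqrt v$, where $w=(\zeta-tu)/\sqrt v$. For $\|X\|^2<\rho<1$ and complex $w$, Mehler's formula gives
$$|\varphi(w)|\Big(\sum_d\rho^d|\mathrm{he}_d(w)|^2\Big)^{1/2}\le C_\rho\exp\big(-\tfrac14(\operatorname{Re}w)^2+C_\rho(\operatorname{Im}w)^2\big).$$
Within distance $\delta$ of the real parameters, $w=Z+O(\delta)(|Z|+|u|)$, where $Z$ is the value of $w$ at those parameters. For small $\delta$, the norm of the integrand is therefore at most $C\|\omega\|e^{-Z^2/16+u^2/8}$. Its integral is bounded in $\mathsf L$, and the claim follows.

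At real points, the right side of the first equation does not involve $X$, and it is non-increasing in $v$ by Appendix A. Also $I-A$ is invertible, with $A=0$ at $s=0$. The holomorphic implicit function theorem thus expresses $(v,X)$ locally as a function of $(s,\kappa,\omega)$. Since $V=(s^2v,\,s\sqrt{v(1-s^2v)}\,X)$, we obtain locally
$$Y(s)=\Xi(s,\omega_s),\tag{14}$$
with $\Xi$ holomorphic, bounded and Lipschitz. By compactness, neighbourhoods and bounds can be chosen uniformly in $\kappa$.

For real $\zeta$ and $|\arg s|<\pi/4$, we have
$$|\varphi(s\zeta)|\le\varphi(0),\qquad |S(s\zeta)|\le\min\big(3,\ (\cos(2\arg s))^{-1/2}\big).$$
The second bound on $S$ comes from taking absolute values along the ray of integration. The first comes from one integration by parts beyond distance 1.

Hence $s\mapsto\omega_s$ is bounded and holomorphic near each point of $(0,r)$, and on a sector $\Sigma=\{0<|s|<s_0,\ |\arg s|<\pi/4\}$. In particular, $Y$ is real-analytic on $(0,r)$.

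### The origin

The poles of $\omega_s$ prevent us from using a full disc around $s=0$. We remove them by truncation. For large $m$, put
$$\omega_s^{[m]}=\omega_s\mathbf 1\{|\zeta|\le2^m\},\qquad \delta_m=e^{-b4^m}.$$
This is holomorphic on the disc $|s|<2^{-m}$, and it tends to $\omega_0$ uniformly there as $m\to\infty$. On the part of the disc lying in $\Sigma$, it is within $C\delta_m$ of $\omega_s$.

Thus (14) defines $Y$ on $\Sigma$ for small $s_0$. The functions $Y^{[m]}(s)=\Xi(s,\omega_s^{[m]})$, $m\ge m_0$, are uniformly bounded and satisfy
$$\|Y^{[m+1]}-Y^{[m]}\|\le C\delta_m\ \text{ on }|s|<2^{-m-1},\qquad \|Y-Y^{[m]}\|\le C\delta_m\ \text{ on }\Sigma\cap\{|s|<2^{-m}\}.$$
By Cauchy's estimate, the Taylor coefficients $Y_j^{[m]}$ converge to limits $Y_j$. Summing a series dominated by a geometric one gives
$$\|Y_j-Y_j^{[m]}\|\le C\delta_m2^{(m+1)j}\qquad\text{for }j\le b4^m.$$

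For small $s\in\Sigma$, choose $m$ with $2^{-m-3}\le|s|<2^{-m-2}$. For $k\le b4^m$ we get
$$\Big\|Y(s)-\sum_{j<k}Y_js^j\Big\|\le C\delta_m+\Big\|Y^{[m]}(s)-\sum_{j<k}Y_j^{[m]}s^j\Big\|.\tag{15}$$
Writing $Y^{[m]}$ as a telescoping sum bounds the last term by
$$C|s|^k\Big(2^{m_0k}+\sum_{l\ge m_0}\delta_l2^{(l+1)k}\Big)=O_k(|s|^k).$$
This completes the proof of (a).

Cauchy's estimate also bounds that term by $C4^{-k}$. With $k=\lfloor b4^m\rfloor$, the right side of (15) is then at most $Ce^{-c/|s|^2}$.

Let $\phi$ be a continuous linear functional that annihilates every $Y_j$. The function $w\mapsto\phi(Y(w^{-1/2}))$ is holomorphic on a right half-plane and bounded there by $Ce^{-c|w|}$. For a non-zero bounded holomorphic function on a half-plane, the logarithm of the modulus is integrable against $dt/(1+t^2)$ along vertical lines. Our bound rules this out, so the function vanishes.

Hence $\phi\circ Y$ vanishes for small real $s$, and on all of $(0,r)$ by analyticity. The Hahn–Banach theorem gives (b). The coefficients can be made real by taking real parts. The same estimates hold for a pair of curves in the product space, which gives the second statement of (b). ∎

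## Appendix C. Replicas, order by order

We prove Proposition 5(c). We use the familiar fact that perturbative coefficients are polynomials in the number of replicas. It allows us to pass to zero replicas by Lagrange interpolation.

### Polynomiality

Let $\tau,\tau'$ be copies of the fresh cue, masked independently to levels $s,s'$. Their laws are polynomial in $s,s'$. For integers $p,p'\ge0$, consider the power series
$$\mathcal R_{p,p'}(s,s')=\frac{\mathbb E\big[\mathcal Z_s(\tau)^p\mathcal Z_{s'}(\tau')^{p'}f_s(\tau)f_{s'}(\tau')\big]}{\mathbb E\big[\mathcal Z_s(\tau)^p\mathcal Z_{s'}(\tau')^{p'}\big]}.$$
Since $\mathcal Z_s=1+O(s)$, the coefficient of $s^js'^l$ is a polynomial of degree at most $j$ in $p$ and at most $l$ in $p'$. At $p=p'=0$ it equals $\mathbb E[G^{(j)}G^{(l)}]$.

### The saddle point for integer replicas

Fix $p,p'\ge2$. Let $\mathbf Q$ be the Gram matrix of the directions of $z^0$ and of the $p+p'$ replicas. Its density is proportional to $(\det\mathbf Q)^{(D-p-p'-2)/2}$. Averaging over the rows of $F$ produces the weight $\Omega(\mathbf Q)^n$, where
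$$\Omega(\mathbf Q)=\mathbb E\prod_{a\le p}(1+s\tau\operatorname{sign}u_a)\prod_{a\le p'}(1+s'\tau'\operatorname{sign}u_a').$$
Here $(u,u_a,u_a')\sim\mathcal N(0,\mathbf Q)$. The variables $\sigma,\tau,\tau'$ are now single signs as in Appendix B, with $\tau,\tau'$ independent given $\sigma$. So $\mathcal R_{p,p'}$ is the weighted mean of $\Gamma_D(Q_{11'})$, where $Q_{11'}$ is the overlap between the first replicas of the two groups.

The action $\mathcal A=\frac12\log\det\mathbf Q+\kappa\log\Omega$ is holomorphic near $\mathbf Q=I$, $s=s'=0$, and has a non-degenerate maximum in $\mathbf Q$ there. For small complex $(s,s')$ it has a unique nearby critical point $\mathbf Q^*$, which is holomorphic in $(s,s')$. We claim that
$$\mathcal R_{p,p'}-\Gamma(Q^*_{11'})\to0\tag{16}$$
uniformly on a polydisc that does not depend on $n$.

Outside a small cube around $I$ we have $\det\mathbf Q\le1-c$, while $|\Omega|\le1+O(|s|+|s'|)$ everywhere. That region is exponentially negligible once the polydisc is small.

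Restricting (6) to $|U|\le\frac12$ changes $\Gamma_D$ by $O(e^{-cD})$ on $[-1,1]$, which is negligible for the same reason. The restricted function is holomorphic on $|x|<\frac14$, where it equals $\Gamma+o(1)$.

Now translate the cube by $\mathbf Q^*-I$. The boundary terms are exponentially negligible. On the translated cube, $\operatorname{Re}(\mathcal A-\mathcal A(\mathbf Q^*))\le-c\|\mathbf Q-\mathbf Q^*\|^2$. Laplace's method gives (16), and Cauchy's formula transfers it to each Taylor coefficient.

### The saddle equations

By uniqueness, $\mathbf Q^*$ is invariant under permutations within each group. Call its entries $R,R'$ (with $z^0$), $q,q'$ (within the groups) and $Q$ (between them). Put
$$\mathbf R=\binom R{R'},\qquad \mathbf C=\begin{pmatrix}q&Q\\Q&q'\end{pmatrix}-\mathbf R\mathbf R^{\mathsf T},\qquad \Delta=\operatorname{diag}(1-q,1-q'),\qquad \Pi=\operatorname{diag}(p,p').$$
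Stationarity says that $-(\mathbf Q^{-1})_{ab}=\kappa\,\partial\log\Omega/\partial Q_{ab}$ for $a\ne b$. Collect the right sides in a vector $\hat{\mathbf R}$ for pairs involving $z^0$, and in a $2\times2$ matrix $\hat{\mathbf C}$ for pairs of distinct replicas. Block inversion gives
$$\mathbf R=(\Delta+\mathbf C\Pi)\hat{\mathbf R},\qquad \mathbf C=(\Delta+\mathbf C\Pi)\hat{\mathbf C}\Delta.\tag{17}$$

For real $\mathbf C\succeq0$, let
$$(x,x')^{\mathsf T}=\Delta^{-1/2}\big(\mathbf Ru+\mathcal N(0,\mathbf C)\big).$$
Define $\psi,\psi'$ from $x,x'$ as in (10), and put
$$\boldsymbol\psi=\Delta^{-1/2}(\psi,\psi')^{\mathsf T},\qquad w=(1+s\tau S(x))^p(1+s'\tau'S(x'))^{p'}.$$
In a Gaussian average, $\partial/\partial Q_{ab}$ acts as $\partial_{u_a}\partial_{u_b}$. The derivative in $u$ of the weight $(1+r\sigma\operatorname{sign}u)/2$ is $r\sigma\delta(u)$. Therefore
$$\hat{\mathbf R}=\frac{\kappa r\varphi(0)\sum_{\sigma=\pm1}\sigma\,\mathbb E[w\boldsymbol\psi\mid u=0,\sigma]}{\mathbb Ew},\qquad \hat{\mathbf C}=\frac{\kappa\,\mathbb E[w\boldsymbol\psi\boldsymbol\psi^{\mathsf T}]}{\mathbb Ew}.\tag{18}$$

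For small real $s,s'$, these integrands are smooth in $(s,s',x,x')$ with bounded derivatives. Taylor's theorem and Gaussian moments expand (18) to every order in $(s,s',\mathbf R,\mathbf C)$. The coefficients are polynomials in $(p,p')$, and the expansion is also valid asymptotically at $p=p'=0$.

Every term contains a factor $s$ or $s'$. Consequently (17), with its matrix equation read on and above the diagonal, has a unique formal power-series solution without constant term. It is found by recursion on the total degree, and its coefficients are polynomials in $(p,p')$. For $p,p'\ge2$ it is the Taylor series of $\mathbf Q^*$.

Each coefficient of the difference in (16) is thus a polynomial in $(p,p')$, of degree bounded independently of $n$. It tends to zero at all integers $p,p'\ge2$. By Lagrange interpolation, it tends to zero at $(0,0)$.

### Identification at zero replicas

At $p=p'=0$ we have $w=1$, and (17) reads
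$$R=\kappa\sqrt{1-q}\;\varphi(0)\,\mathbb E\Big[\frac{4s^2\varphi(x)}{1-s^2S(x)^2}\,\Big|\,u=0\Big],\qquad q-R^2=\kappa(1-q)\,\mathbb E\psi^2,$$
$$Q-RR'=\kappa\sqrt{(1-q)(1-q')}\;\mathbb E[\bar\psi\bar\psi'],$$
together with the primed versions of the first two equations. We check that these are solved by
$$R=q=q_s,\qquad R'=q'=q_{s'},\qquad Q=\langle V(s),V(s')\rangle.$$
With these values, $\mathbf C\succeq0$ and $x$ is as in (10). The conditional density of $u$ at zero given $x$ is $\varphi(x)/\sqrt{1-q}$, so Bayes' rule turns the first equation into (1). The second is the equality in (11). The third is $\rho=\Phi_{s,s'}(\rho)$ for $\rho=\langle X(s),X(s')\rangle$, which holds by (12).

By part (a), this solution has an asymptotic expansion as $s,s'\downarrow0$, with no constant term. That expansion must be the formal solution. Hence $\mathbb E[G^{(j)}G^{(l)}]$ differs by $o(1)$ from the coefficient of $s^js'^l$ in
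$$\Gamma(\langle V(s),V(s')\rangle)=\langle Y(s),\Lambda Y(s')\rangle.$$
This is the first assertion of (c).

For the second, replace $f_{s'}(\tau')$ by $y$ in $\mathcal R_{p,p'}$. This replaces $\Gamma(Q)$ by $\Gamma(R)$ throughout, and $\Gamma(q_s)=\langle\mathbf e,Y(s)\rangle$. ∎

## References

[1] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *PNAS* 79 (1982) 2554.

[2] D. Krotov, J. J. Hopfield, Dense associative memory for pattern recognition, *NeurIPS* (2016).

[3] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, F. Vermet, On a model of associative memory with huge storage capacity, *J. Stat. Phys.* 168 (2017) 288.

[4] H. Ramsauer et al., Hopfield networks is all you need, *ICLR* (2021).

[5] C. Lucibello, M. Mézard, Exponential capacity of dense associative memories, *Phys. Rev. Lett.* 132 (2024) 077301.

[6] E. Agliari, A. Barra, A. Ladiana, A. Lepre, Exponential capacity in multilayer hetero-associative neural networks, arXiv:2607.29554.

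[7] S. Goldt, M. Mézard, F. Krzakala, L. Zdeborová, Modeling the influence of data structure on learning in neural networks: the hidden manifold model, *Phys. Rev. X* 10 (2020) 041044.

[8] G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard, Dynamical regimes of diffusion models, *Nat. Commun.* 15 (2024) 9957.

[9] B. Achilli, L. Ambrogioni, C. Lucibello, M. Mézard, E. Ventura, The capacity of modern Hopfield networks under the data manifold hypothesis, arXiv:2503.09518.

[10] J. A. Zavatone-Veth, C. Pehlevan, Nadaraya–Watson kernel smoothing as a random energy model, arXiv:2408.03769.

[11] M. Negri, C. Lauditi, G. Perugini, C. Lucibello, E. Malatesta, Storage and learning phase transitions in the random-features Hopfield model, *Phys. Rev. Lett.* 131 (2023) 257301.

[12] F. Alemanno, Attention over noisy examples: generalization and memorization in the exponential Hopfield network, arXiv:2610.22191.

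[13] J. R. Cook, L. A. Stefanski, Simulation-extrapolation estimation in parametric measurement error models, *J. Amer. Statist. Assoc.* 89 (1994) 1314.

[14] A. Okuno, H. Shimodaira, Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate, *NeurIPS* (2020).

[15] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer (2016).

[16] M. Belkin, A. Rakhlin, A. B. Tsybakov, Does data interpolation contradict statistical optimality?, *AISTATS* (2019).

[17] T. S. Han, *Information-Spectrum Methods in Information Theory*, Springer (2003).

[18] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *PNAS* 116 (2019) 5451; arXiv:1708.03395.
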